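# Derandomized Low-rank Approximation for Every Input: Spectral Error below the Square-root Barrier at Linear Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

- Pan, Zhao and Svadlenka proved that a fixed multiplier supports low-rank approximation of a perturbed factor-Gaussian matrix. We remove all assumptions on the distribution and on the spectrum of the input.
- For every real $m\times n$ matrix, $m\ge n$, and every rank $r\le n^c$, where $c>0$ is a constant, we compute deterministically in $O(mn)$ flops a rank-$r$ approximation whose spectral error is within a factor $O(n^{0.271})$ of the optimum. The input is accessed only through explicit multipliers fixed in advance. The published deterministic algorithms of nearly linear cost that we know guarantee no factor better than $n^{1/2-o(1)}$.
- For all ranks we prove a trade-off between cost and accuracy.
- We determine how far fixed multipliers can compress a worst-case $n\times n$ input. For an error factor $f$, order of $r^2n^2/f^{1-\eta}$ linear measurements suffice for any fixed $\eta>0$, and order of $n^2/(f\log^2n)$ are necessary.

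## 1. Introduction

### 1.1. The problem and our progress in brief

The best rank-$r$ approximation of a matrix $M$ has spectral error $\sigma_{r+1}(M)$. Random multipliers approach this value quickly. The dual theorem of [PZS16] shows that a fixed multiplier can replace a random one if the input is random instead.

When neither is random, much less is known. For an $n\times n$ matrix one can pay for a matrix product, about $n^{2.372}$ flops, and obtain a constant error factor. Alternatively one can pay about $n^2r$ flops and accept a factor of order $\sqrt n$. We obtain the factor $O(n^{0.271})$ in $O(n^2)$ flops. This cost is optimal, because an algorithm that skips an entry cannot distinguish the zero matrix from some matrix of rank one.

### 1.2. Some definitions

- All matrices are real. We write $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The Kronecker product is $\otimes$.
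- The input $M$ is $m\times n$, and $m\ge n>r\ge1$. Its SVD truncated to rank $r$ is $M_r$. Throughout, $E=M-M_r$ and $\sigma=\|E\|=\sigma_{r+1}(M)$.
- A matrix $L$ of rank at most $r$ has *error factor* $f$ if $\|M-L\|\le f\sigma$. We always output $L$ in factored form.
- A *flop* is an exact arithmetic operation, square root or comparison.
- We fix a number $\omega\le3$ strictly greater than the exponent of matrix multiplication and write
$$\beta=\frac{\omega-2}{\omega-1}\le\frac12 .$$
By [ADVXXZ25] we may take $\omega=2.3714$, and then $\beta<0.271$. Strassen's algorithm already allows $\beta<0.447$.
- Constants in $O(\cdot)$ may depend on $\omega$ and on the fixed parameters $\gamma$ and $\eta$, but never on $M$, $m$, $n$ or $r$.

### 1.3. The basic algorithm and the dual theorem

**Algorithm 1.1** (Range Finder, cf. [HMT11]). Given $M$ and an $n\times l$ multiplier $B$, compute an orthonormal basis $U$ of the range of $MB$ and output $UU^TM$. Write $\Delta=\|M-UU^TM\|$.

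Suppose that $M$ is a small perturbation of the product of Gaussian matrices of sizes $m\times r$ and $r\times n$, and that $B$ is fixed and well-conditioned. Then [PZS16, Theorems 1.4 and 4.4] state that
$$|\Delta-\sigma|\le f_d\,\sigma+O(\sigma^2)\tag{1.1}$$
for an explicit random variable $f_d$. The later result [LPSZ19, Theorem 5.2] needs only the right factor to be Gaussian. For a sufficiently small perturbation, orthonormal $B$, $l>22(r-1)$ and $n>36r$, it gives $\Delta\le\sqrt{1+100n/l}\;\sigma$, with failure probability exponentially small in $l-r$.

No single fixed $B$ with $l<n$ serves all inputs, since $MB=0$ for some $M$ of rank one. We therefore apply fixed multipliers on both sides of $M$, and compute $B$ from the resulting products.

### 1.4. Our theorems and their implications

**Theorem 1.1** (Fixed multipliers for every input). *For every $\gamma>\beta$ there is $c>0$ with the following property. For all $m\ge n$ there is an explicit list of pairs of multipliers $(P_j,Q_j)$ such that, for every $m\times n$ matrix $M$ and every $r\le n^c$:*

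*(i) the products $P_jMQ_j$ have $O(mn^{1-c})$ entries overall and can be computed in $O(mn)$ flops, including the generation of the multipliers;*

*(ii) from these products alone, a deterministic algorithm computes in $O(mn)$ flops a matrix $L$ of rank at most $r$ with*
$$\|M-L\|=O(n^{\gamma})\,\sigma_{r+1}(M).$$

*In particular one can take $\gamma=0.271$.*

The constant $c$ in our proof is small. The next theorem covers all ranks, and its error factor does not depend on $r$. Its algorithm reads $M$ more than once.

**Theorem 1.2** (Cost versus accuracy). *Fix $\eta>0$. For every $M$, every $r$ and $1\le K\le\sqrt n$, a deterministic algorithm computes a matrix of rank at most $r$ with error factor $5K^{1+\eta}$ in*
$$O\Big(K^{\eta}r^2mn\Big(1+\frac{n^{\omega-2}}{K^{\omega-1}}\Big)\Big)\quad\text{flops.}$$

Both algorithms compress the input by about the same factor that they lose in accuracy. This rate of exchange is essentially optimal. Let $q(n,r,f)$ be the least number of linear functionals of an $n\times n$ input from which a deterministic algorithm can always reach the error factor $f$. Here the functionals may be chosen adaptively, and computation is free.

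**Theorem 1.3** (Compression versus accuracy). *Fix $\eta>0$. For $1\le r<n$, $1\le f\le n$ and an absolute constant $c_0>0$,*
$$\frac{c_0\,n^2}{f\,\log^2n}\ \le\ q(n,r,f)\ =\ O\Big(\frac{r^2n^2}{f^{1-\eta}}\Big).$$
*The upper bound is attained by explicit fixed multipliers.*

Our approximations also supply Algorithm 1.1 with a multiplier that needs no oversampling.

**Corollary 1.1.** *Let $L$ be computed as in Theorem 1.1 or 1.2, with error factor $f$. Let $B$ have $r$ orthonormal columns whose span contains the rows of $L$. Then Algorithm 1.1 has $\Delta\le f\sigma$. If $\theta=f\sigma/\sigma_r(M)<1$, then*
$$\sigma\le\Delta\le\sigma/\sqrt{1-\theta^2}.$$

Thus $\Delta=\sigma+O(\sigma^3)$ for small perturbations of any fixed matrix of rank $r$, so the first-order term of (1.1) vanishes.

### 1.5. Related work and our novelties

The following deterministic guarantees hold for all inputs.

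| Method | Error factor | Flops |
|---|---|---|
| Strong rank-revealing QR [GE96] | $O(\sqrt{rn})$ | $mnr$, up to a logarithm |
| Frequent Directions, size $l\ge2r$ [GLPW16] | $O(\sqrt{n/l})$ | $O(mnl)$ |
| Dense computation (Lemma A.1) | $2$ | $O(mn^{\omega-1}+mnr)$ |
| Theorem 1.2, $K=n^\beta$ | $O(n^{0.271})$ | $O(r^2mn^{1+\eta})$ |
| Theorem 1.1, $r\le n^c$ | $O(n^{0.271})$ | $O(mn)$ |

Fast matrix multiplication alone does not give our bounds. Its direct use is to cut $M$ into $f^2$ vertical strips and truncate each strip. This gives an error factor $O(f)$ at a cost of order $mn(n/f^2)^{\omega-2}$, which is about $mn^{1.17}$ for $f=n^{0.271}$.

Nor do our bounds follow from relative error $1+\epsilon$ in the Frobenius norm. For $M=\operatorname{diag}(\sqrt{\epsilon n},1,\dots,1)$ and $r=1$, that guarantee permits the output $L=0$.

The deterministic algorithms of [BDMRSW24] sample entries along an expander. For matrices with bounded entries they obtain an additive spectral error proportional to the larger of $n$ and the nuclear norm. That paper emphasizes the gap between deterministic and randomized spectral computations. Randomized Krylov iterations reach the factor $1+\epsilon$ [MM15], so we narrow this gap but do not close it. Explicit measurements for matrices of exactly low rank were given in [FS12].

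Our idea is easiest to see for $m=n$. Cut $M$ into $b^2$ blocks of order $n/b$, and encode the block rows and block columns with a real erasure code. Every low-rank matrix then remains visible, attenuated by a factor of about $b$, in roughly $b$ prescribed coded blocks. Dense computations with these blocks cost about $b(n/b)^\omega$ flops, which equals $n^2$ for $b=n^\beta$.

We borrow the following tools:

- erasure-robust frames [FM12];
- tensor powers of a small random matrix, as in [IS10];
- Spielman's cascade of expanders [S96];
- outlier removal with a volume potential [DV04];
- Cayley expanders [AR94];
- recovery of a factor from a second sketch, as in [TYUC17];
- the null-space argument of [CDD09].

To our knowledge, Theorems 1.1–1.3 are new.

### 1.6. Organization of the paper

- Section 2 constructs the multipliers.
- Section 3 proves Theorems 1.1–1.3 and Corollary 1.1.
- Section 4 states limitations and open questions.
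- The Appendix collects auxiliary results.

## 2. Construction of the multipliers. Counting flops

### 2.1. Frames that tolerate erasures

**Definition 2.1.** Let $Z$ be a power of two, $2/Z\le\delta\le1$ and $\Lambda\ge3$. A *$(Z,\delta,\Lambda)$-frame* in $\mathbb R^b$ is a list of $Z$ vectors $\phi_t$ of norm at most 1 such that
$$\|x\|^2\le\frac\Lambda Z\sum_{t\notin\mathcal E}(\phi_t^Tx)^2$$
for all $x\in\mathbb R^b$ and all index sets $\mathcal E$ with $|\mathcal E|<\delta Z$. We call the indices in $\mathcal E$ *erased*.

For $x\in\mathbb R^{bh}$, apply this inequality to each of the $h$ interleaved subvectors of $x$ and sum. This gives
$$\|x\|^2\le\frac\Lambda Z\sum_{t\notin\mathcal E}\|(\phi_t\otimes I_h)^Tx\|^2. \tag{2.1}$$

We need two families of frames. The first has a nearly optimal $\Lambda$, and the second can be applied in linear time.

### 2.2. Family (i): tensor powers

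**Lemma 2.1.** *For every $\eta>0$ there is an integer $a\ge2$ such that each $b=a^j$, $j\ge1$, admits an explicit frame in $\mathbb R^b$ with*
$$Z\le b^{1+\eta},\qquad\delta\ge b^{-\eta},\qquad\Lambda\le b^{1+\eta}.$$
*All the products $\phi_t^Tx$ can be computed in $O(Z)$ flops.*

*Proof.* Let $J\ge4$ be a sufficiently large absolute constant. Take both $J$ and $a$ to be powers of two, with $a^\eta\ge J$, and write $z=Ja$.

Consider a random $z\times a$ sign matrix. Apply Theorem A.1 with $u=\sqrt z/5$ to this matrix and to each of its at most $(eJ)^a$ submatrices of $a$ rows. For large $J$, a union bound shows that some sign matrix has least singular value at least $\sqrt{z/2}$, while all these submatrices have norm at most $\sqrt z/2$. Exhaustive search finds such a matrix in constant time.

Divide its rows by $\sqrt a$. After fewer than $a$ erasures, the sum of the squared products with a unit vector is at least $(z/2-z/4)/a$. So the rows form a $(z,1/J,4a)$-frame.

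Next, the vectors $\phi_s\otimes\phi'_t$ formed from two frames make up a $(ZZ',\delta\delta',\Lambda\Lambda')$-frame. Indeed, if fewer than $\delta\delta'ZZ'$ pairs are erased, then fewer than $\delta Z$ indices $s$ occur in at least $\delta'Z'$ erased pairs. Apply (2.1) with these $s$ erased, and then apply the second frame's inequality for each remaining $s$.

The $j$th tensor power therefore has $Z=J^jb$, $\delta=J^{-j}$ and $\Lambda=4^jb$, where $4^j\le J^j\le b^\eta$. Applying its factors one at a time costs $O(a\sum_{i\le j}J^ib)=O(Z)$ flops. ∎

### 2.3. Family (ii): cascades of expanders

**Lemma 2.2.** *For every sufficiently large power of two $b$, one can construct in $b^{O(1)}$ operations a frame in $\mathbb R^b$ with*
$$Z=O(b\log b),\qquad1/\delta=O(\log b),\qquad\Lambda=b^6.$$
*It contains at most $2b$ distinct vectors, and their products with a given vector can be computed in $O(b)$ flops.*

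*Proof.* Take the matrices $\Psi_N$ and the constants $N_0$ and $\xi$ of Theorem A.2, decreasing $\xi$ so that $\xi N_0\le1$. Write $x\in\mathbb R^N$ as $x'+x''$, where $x''$ is the restriction of $x$ to at most $\xi N$ coordinates. Then
$$\|x''\|_1\le2\|\Psi_Nx''\|_1\le2\|\Psi_Nx\|_1+2\|x'\|_1,$$
and so
$$\|x\|_1\le3\|x'\|_1+2\|\Psi_Nx\|_1.\tag{2.2}$$

For $x\in\mathbb R^b$ let $x_0=x$ and $x_{i+1}=\Psi_{b/2^i}x_i$, stopping at length $N_0$. All the $x_i$ together cost $O(b)$ flops. Each coordinate of $x_i$ has the form $w^Tx$, where the entries of $w$ have absolute value at most 1. Put $2^i$ copies of $w/\sqrt b$ into the frame. Then append zero vectors until the length $Z$ is a power of two, and set $\delta=\xi b/Z$.

Suppose that fewer than $\xi b$ indices are erased. Then fewer than $\xi b/2^i$ coordinates of $x_i$ lose all their copies, and at the last level none does. Iterating (2.2) gives
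$$\|x\|\le\|x\|_1\le3b^{3/2}\sum_{t\notin\mathcal E}|\phi_t^Tx|.$$
By the Cauchy–Schwarz inequality, Definition 2.1 holds with $9b^3Z^2$ in place of $\Lambda$. This is at most $b^6$ for large $b$. ∎

### 2.4. From frames to pairs of multipliers

Fix a $(Z,\delta,\Lambda)$-frame in $\mathbb R^b$, where $b$ divides $m$ and $n$, and fix a *rank parameter* $k\ge1$. Identify the index set with the group $\mathbb F_2^{\log_2Z}$. Write
$$\rho=\lceil\log_2(2Z\Lambda)\rceil,\qquad\tau=\frac{3k\rho}\delta,\qquad\lambda=\sqrt{\frac{\delta}{4\tau k}},\qquad d=\Big\lceil\frac{4\rho}{\lambda^2}\Big\rceil=O\Big(\frac{k^2\rho^2}{\delta^2}\Big).$$

We first choose shifts $g_1,\dots,g_d$ in the group such that
$$\Big|\frac1d\sum_i\chi(g_i)\Big|\le\lambda\quad\text{for every nontrivial character }\chi.\tag{2.3}$$
Choose them one at a time, never increasing the potential
$$\sum_{\chi\ne1}\sum_{\pm}\prod_i\Big(1\pm\frac\lambda2\chi(g_i)\Big).$$
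This is possible because averaging over the next shift leaves the potential unchanged. At the end every product is at most $2Z$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain
$$\frac\lambda2\Big|\sum_i\chi(g_i)\Big|\le\rho+\frac{d\lambda^2}4\le\frac{d\lambda^2}2,$$
which is (2.3). The search takes $O(dZ^2)$ operations.

Now define
$$F_t=\phi_t\otimes I_{m/b},\qquad G_t=\phi_t\otimes I_{n/b},\qquad S_t=\frac1{\sqrt d}\,(F_{t+g_1}\,|\,\cdots\,|\,F_{t+g_d})^T .$$
All these matrices have norm at most 1. The *sketch* of $M$ is the list of the $Z$ matrices
$$Y_t=S_tMG_t,\quad\text{each of size }\frac{dm}b\times\frac nb .$$

**Lemma 2.3.** *Let $\mathcal U\subseteq\mathbb R^m$ be a subspace of dimension at most $k$. Call $t$ good for $\mathcal U$ if*
$$\|u\|^2\le2\Lambda\|S_tu\|^2\quad\text{for all }u\in\mathcal U.$$
*Then fewer than $\delta Z$ indices are not good.*

*Proof.* Let $U$ be an orthonormal basis of $\mathcal U$, and let $A_s=U^TF_sF_s^TU$, so that $0\preceq A_s\preceq I$. Maintain a set $\mathcal S$ of indices, initially all of them, and write $A=Z^{-1}\sum_{s\in\mathcal S}A_s$. While some $s\in\mathcal S$ has $\operatorname{tr}(A^{-1}A_s)>\tau$, delete it from $\mathcal S$.

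Each deletion multiplies $\det A$ by at most $e^{-\tau/Z}$, because $\det(I-H)\le e^{-\operatorname{tr}H}$ for $0\preceq H\preceq I$. After $h<\delta Z$ deletions, (2.1) gives $A\succeq I/\Lambda$. Hence $\Lambda^{-k}\le e^{-h\tau/Z}$, and so $h\le\delta Z/3$. Since $\delta Z\ge2$, it follows that $h+1<\delta Z$ as well. By induction, the process stops with $A\succeq I/\Lambda$.

Let $\widetilde A_s=A^{-1/2}A_sA^{-1/2}$ for $s\in\mathcal S$, and let $\widetilde A_s=0$ otherwise. These matrices have mean $I$, and $\|\widetilde A_s\|_F^2\le\tau\operatorname{tr}\widetilde A_s$. Parseval's identity on the group and (2.3) give
$$\frac1Z\sum_t\Big\|\frac1d\sum_i\widetilde A_{t+g_i}-I\Big\|_F^2\le\frac{\lambda^2}Z\sum_s\|\widetilde A_s\|_F^2\le\lambda^2\tau k=\frac\delta4 .$$
So the norm on the left exceeds $1/2$ for fewer than $\delta Z$ indices $t$. For every other $t$,
$$U^TS_t^TS_tU=\frac1d\sum_iA_{t+g_i}\succeq A^{1/2}\Big(\frac1d\sum_i\widetilde A_{t+g_i}\Big)A^{1/2}\succeq\frac A2\succeq\frac I{2\Lambda}.\qquad∎$$

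**Corollary 2.1.** *Every $m\times n$ matrix $X$ of rank at most $k$ satisfies*
$$\|X\|\le\sqrt2\,\Lambda\max_t\|S_tXG_t\|,\qquad\|X\|_F^2\le\frac{2\Lambda^2}Z\sum_t\|S_tXG_t\|_F^2 .$$

*Proof.* Erase the indices that are not good for the range of $X$. For each remaining $t$ we have $\|XG_t\|\le\sqrt{2\Lambda}\,\|S_tXG_t\|$, and likewise in the Frobenius norm. For the first bound, apply (2.1) to $X^Ty$ for unit vectors $y$. For the second, apply it to the rows of $X$. ∎

### 2.5. Summary of sizes and costs

The sketch has $Zd\,mn/b^2$ entries. To compute it, apply the frame to the block columns of $M$, and then to the block rows of the result. This produces all the distinct blocks $F_s^TMG_t$, from which the $Y_t$ are assembled. Lemmas 2.1 and 2.2 give the following bounds.

**Table 2.1.** Sketches with rank parameter $k$.

| Family | $\Lambda$ | $d$ | Entries of the sketch | Flops before assembly |
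|---|---|---|---|---|
| (i) | $\le b^{1+\eta}$ | $O(k^2b^{3\eta})$ | $O(k^2b^{4\eta-1}mn)$ | $O(b^{2\eta}mn)$ |
| (ii) | $b^6$ | $O(k^2\log^4b)$ | $O(k^2b^{-1/2}mn)$ | $O(mn)$ |

If $b\le n$ does not divide $m$ and $n$, we pad $M$ with zeros and delete the padding from the output. This at most doubles the dimensions, preserves $\sigma$, and increases neither the rank nor the error of the output. We assume divisibility from now on.

## 3. Proofs of Theorems 1.1–1.3

### 3.1. Proof of Theorem 1.2

We prove the cost bound with $K^{5\eta}$ in place of $K^\eta$. Replacing $\eta$ by $\eta/5$ then gives the theorem.

Let $a$ be as in Lemma 2.1. If $K<a$ or $r\ge\sqrt n$, apply Lemma A.1 to $M$ and output $MWW^T$. The error factor is 2, and the cost $O(mn^{\omega-1}+mnr)$ is within the claimed bound. Otherwise proceed as follows.

**Algorithm 3.1.**

INPUT: $M$, $r<\sqrt n$, and $a\le K\le\sqrt n$.

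INITIALIZATION: Let $b$ be the largest power of $a$ not exceeding $K$. Generate the multipliers of Family (i) with rank parameter $r$.

COMPUTATIONS:

1. Compute all the matrices $MG_t$ and $Y_t=S_tMG_t$.
2. For each $t$, use Lemma A.1 to find $W_t$, with at most $r$ orthonormal columns, such that $\|Y_t(I-W_tW_t^T)\|\le2\sigma_{r+1}(Y_t)$.
3. Let $\widehat B$ be the concatenation of the $Z$ matrices $G_tW_t$. Compute $M\widehat B$ from the matrices $MG_t$.
4. Apply Lemma A.1 to $M\widehat B$, obtaining $W$. Let $U$ be an orthonormal basis of the range of $M\widehat BW$. Output $L=U(U^TM)$.

*The error.* The multipliers have norm at most 1, so $\sigma_{r+1}(Y_t)\le\sigma$ and $\|S_tEG_t\|\le\sigma$. For every $t$ that is good for the range of $M_r$, it follows that
$$\|M_rG_t(I-W_tW_t^T)\|\le\sqrt{2\Lambda}\,\|S_tM_rG_t(I-W_tW_t^T)\|\le3\sqrt{2\Lambda}\,\sigma.\tag{3.1}$$
The algorithm does not need to know which indices are good.

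Let $y$ be a unit vector orthogonal to the columns of $U$. Then $y^TM\widehat BW=0$. Since $\|\widehat B\|\le\sqrt Z$, we have
$$\|y^TM\widehat B\|\le2\sigma_{r+1}(M\widehat B)\le2\sqrt Z\sigma,\qquad\text{and hence}\qquad\|y^TM_r\widehat B\|\le3\sqrt Z\sigma.$$
Combine this with Lemma 2.3, (2.1) and (3.1):
$$\begin{aligned}\|y^TM_r\|^2&\le\frac\Lambda Z\sum_{t\ \rm good}\Big(\|y^TM_rG_tW_t\|^2+\|y^TM_rG_t(I-W_tW_t^T)\|^2\Big)\\&\le9\Lambda\sigma^2+18\Lambda^2\sigma^2\ \le\ 21\Lambda^2\sigma^2 .\end{aligned}$$
As $\Lambda\ge3$, we conclude that
$$\|M-L\|\le(1+\sqrt{21}\,\Lambda)\sigma\le5\Lambda\sigma\le5K^{1+\eta}\sigma.$$

*The cost.* Since $b^2\le n$, the shifts cost $O(dZ^2)=O(r^2b^{5\eta}n)$. By Table 2.1, Stage 1 costs $O(r^2b^{4\eta}mn)$. Stage 2 costs
$$O\Big(Z\,\frac{dm}b\Big(\frac nb\Big)^{\omega-1}+Z\Big(\frac nb\Big)^2r\Big)=O\Big(r^2b^{4\eta}mn\Big(\frac{n^{\omega-2}}{b^{\omega-1}}+1\Big)\Big).$$
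Stage 3 costs $O(rb^\eta mn)$.

At Stage 4 the matrix $M\widehat B$ has $s\le Zr$ columns, where $s\le b^\eta n$ and $s^2\le b^{2\eta}r^2n$. So this stage costs $O((m+s)s^2+mnr)=O(r^2b^{3\eta}mn)$. Since $K/a<b\le K$, the theorem follows. ∎

### 3.2. Proof of Theorem 1.1

For $K=n^\beta$, Algorithm 3.1 exceeds linear cost only by a small power of $n$. We remove this excess by first compressing $M$ with Family (ii).

Let $c>0$ be a small constant. Every constant hidden in an exponent $O(c)$ below is absolute. For bounded $n$ we use identity multipliers and Lemma A.1, so assume that $n$ is large.

*The multipliers.* We take two sketches of Family (ii), with powers of two $b_1$ and $b_2$ and with frame parameters $Z_i$ and $\Lambda_i$.

- The first is the sketch $Y_t=S_tMG_t$, with $b_1=\Theta(n^{10c})$ and rank parameter $k=\lceil n^c\rceil$.
- The second is the sketch $Y'_t=S'_tM^TG'_t$ of the transpose, with $b_2=\Theta(n^{132c})$ and rank parameter $l=b_1Z_1k=O(n^{22c})$. (Section 2.4 does not use the assumption $m\ge n$.)

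By Table 2.1 these sketches have $O(mn^{1-3c})$ and $O(mn^{1-22c})$ entries, respectively, and cost $O(mn)$ flops. Generating the frames and the shifts takes $n^{O(c)}$ operations. This proves part (i).

*A small subspace that nearly contains the rows.* Apply Theorem 1.2 to each $Y_t$, with $\eta=c$ and $K=(n/b_1)^\beta$. This takes $O(n^{3c})$ flops per entry of $Y_t$, and hence $O(mn)$ flops overall. It returns matrices $L_t$ of rank at most $r$ with
$$\|Y_t-L_t\|\le5n^{\beta+c}\sigma.$$

Let $W$ be an orthonormal basis of the sum of the row spaces of all the $L_t$. Then $V=I_{b_1}\otimes W$ has at most $l$ orthonormal columns, and
$$(I-VV^T)G_t=G_t(I-WW^T).$$
The matrix $X=M_r(I-VV^T)$ has rank at most $k$, and
$$S_tXG_t=(Y_t-L_t-S_tEG_t)(I-WW^T).$$
The right-hand side has norm at most $6n^{\beta+c}\sigma$. By Corollary 2.1, the residual $R=M(I-VV^T)$ satisfies
$$\|R\|\le\|X\|+\sigma\le10\Lambda_1n^{\beta+c}\sigma.\tag{3.2}$$

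*The left factor.* On $m\times n$ matrices define
$$\mathcal T(X)=\frac1{Z_2}\sum_tG'_tG_t'^{\,T}X\,S_t'^{\,T}S'_t .$$
Then $\|\mathcal T(X)\|\le\|X\|$ for all $X$. Corollary 2.1, applied to $X^T$, gives
$$\langle\mathcal T(X),X\rangle\ge\frac{\|X\|_F^2}{2\Lambda_2^2}\qquad\text{whenever }\operatorname{rank}X\le l.\tag{3.3}$$
So the linear map $C\mapsto\mathcal T(CV^T)V$ is positive definite, and the system
$$\mathcal T(CV^T)V=\mathcal T(M)V\tag{3.4}$$
has a unique solution $C$.

The matrix $D=C-MV$ satisfies $\mathcal T(DV^T)V=\mathcal T(R)V$. Taking the inner product with $D$ and using (3.3), we obtain
$$\|D\|_F\le2\Lambda_2^2\|\mathcal T(R)V\|_F\le2\Lambda_2^2\sqrt l\,\|R\|.$$
Together with (3.2), this gives
$$\epsilon:=\|M-CV^T\|\le\|R\|+\|D\|=O\big(n^{\beta+O(c)}\big)\,\sigma .$$

The right-hand side of (3.4) equals $Z_2^{-1}\sum_tG'_tY_t'^{\,T}(S'_tV)$, so it needs only the second sketch. Its computation takes $O(l)$ flops per entry of that sketch, which is $O(mn)$ in total, plus $m\,n^{O(c)}$ further flops.

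Since $G'_t=\phi'_t\otimes I_{m/b_2}$, system (3.4) couples only those rows of $C$ whose indices are congruent modulo $m/b_2$. It therefore splits into $m/b_2$ systems of order at most $b_2l$. Forming and solving them takes $m\,n^{O(c)}$ flops, as does the computation of $W$.

*Truncation.* Apply Lemma A.1 to $C$, obtaining $W'$ in $m\,n^{O(c)}$ flops. Output $L=(CW')(VW')^T$. Since $\sigma_{r+1}(C)\le\sigma+\epsilon$,
$$\|M-L\|\le\epsilon+2(\sigma+\epsilon)=O\big(n^{\beta+O(c)}\big)\,\sigma .$$
Finally, choose $c$ so small that this exponent is at most $\gamma$ and all the above quantities $n^{O(c)}$ are $o(n)$. This proves part (ii). ∎

### 3.3. Proof of Corollary 1.1

The matrix $UU^TM$ is a best approximation of $M$ with columns in the range of $MB$. Hence
$$\Delta\le\|M(I-BB^T)\|=\|(M-L)(I-BB^T)\|\le f\sigma.$$
Also $\Delta\ge\sigma$, because $UU^TM$ has rank at most $r$.

Let the columns of $T$ be the $r$ leading right singular vectors of $M$. Then
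$$\sigma_r(M)\,\|T^T(I-BB^T)\|\le\|M(I-BB^T)\|\le f\sigma,$$
and so $\sigma_r(T^TB)^2\ge1-\theta^2$. For $\theta<1$, the matrix $\Pi=B(T^TB)^{-1}T^T$ is a projector with $M_r\Pi=M_r$ and $\|\Pi\|\le(1-\theta^2)^{-1/2}$. Every projector other than $0$ and $I$ satisfies $\|I-\Pi\|=\|\Pi\|$. Therefore
$$\Delta\le\|M-M\Pi\|=\|E(I-\Pi)\|\le\sigma/\sqrt{1-\theta^2}.\qquad∎$$

### 3.4. Proof of Theorem 1.3: the upper bound

If $f<4a^{1+\eta}$, measure all the entries. Otherwise let $b$ be the largest power of $a$ with $4b^{1+\eta}\le f$, and take the sketch of Family (i) with rank parameter $2r$. By Table 2.1 it has
$$O(r^2n^2b^{4\eta-1})=O(r^2n^2/f^{1-5\eta})$$
entries.

Output a matrix $L$ of rank at most $r$ that minimizes $\max_t\|Y_t-S_tLG_t\|$. A minimizer exists, because by Corollary 2.1 the objective tends to infinity with $\|L\|$ on this closed set.

At $M_r$ the objective is at most $\sigma$. Hence $\|S_t(M_r-L)G_t\|\le2\sigma$ for all $t$. Corollary 2.1 now gives
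$$\|M-L\|\le(1+2\sqrt2\,\Lambda)\sigma\le4\Lambda\sigma\le f\sigma.$$
Replace $\eta$ by $\eta/5$. ∎

### 3.5. Proof of Theorem 1.3: the lower bound

Suppose that an algorithm always reaches the error factor $f$ with $q$ measurements. We may assume that $q\le n^2$.

On the input $0$ the algorithm must output $0$. Let $A_1,\dots,A_q$ be Frobenius-orthonormal matrices whose span contains the functionals used on that input. On any input $X$ orthogonal to all the $A_i$, the algorithm receives the same answers and again outputs $0$. Thus
$$\sigma_1(X)\le f\sigma_{r+1}(X)\le f\sigma_2(X).\tag{3.5}$$
If $q<n$, some nonzero such $X$ is supported on the first column, contradicting (3.5). So $q\ge n$. We construct an $X$ that is orthogonal to all the $A_i$ and very close to rank one.

*Step 1: balancing the measurements.* Write
$$\mu=n^{-2},\qquad\alpha=\frac{2q\ln(1+n^2)}n\ge1.$$
For matrices $P$ and $Q$ with $n$ rows and orthonormal columns, define
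$$A'_i=P^TA_iQ,\qquad\Gamma=(\langle A'_i,A'_j\rangle)_{i,j},\qquad C_i=\sum_j\big((\Gamma+\mu I)^{-1/2}\big)_{ij}A'_j .$$
Here $0\preceq\Gamma\preceq I$. The Gram matrix of the $C_i$ is $\Gamma(\Gamma+\mu I)^{-1}\preceq I$.

Start with $P=Q=I_n$. If a unit vector $x$ has $\sum_i\|x^TC_i\|^2>\alpha$, remove the direction $Px$ from the range of $P$. This subtracts from $\Gamma$ the Gram matrix $\Gamma_x$ of the vectors $x^TA'_i$. We have
$$\operatorname{tr}\big((\Gamma+\mu I)^{-1}\Gamma_x\big)=\sum_i\|x^TC_i\|^2>\alpha,$$
so $\ln\det(\Gamma+\mu I)$ drops by more than $\alpha$. Treat $Q$ in the same way, and recompute the $C_i$ after each removal.

This potential always lies between $q\ln\mu$ and $q\ln(1+\mu)$. Hence the process stops after fewer than $n/2$ removals. Then $P$ and $Q$ each have more than $n/2$ columns, and
$$\sum_iC_iC_i^T\preceq\alpha I,\qquad\sum_iC_i^TC_i\preceq\alpha I.\tag{3.6}$$

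*Step 2: a small correction of a rank-one matrix.* Let $u$ and $v$ be independent random sign vectors whose lengths are the numbers of columns of $P$ and $Q$. Write
$$N=\sum_i(u^TC_iv)\,C_i,\qquad H=(C_1v\,|\,\cdots\,|\,C_qv).$$

The matrix $H$ is linear in $v$, with $\mathbb E\,HH^T\preceq\alpha I$ and $\mathbb E\,H^TH\preceq I$. Theorem A.3 gives
$$\mathbb E\|H\|\le\sqrt{2\alpha\ln(2n^2)}.$$

For fixed $v$, the matrix $N$ is linear in $u$, and its coefficients $u^TC_iv$ have covariance matrix $H^TH$. By (3.6), for every vector $x$,
$$\mathbb E_u\|Nx\|^2=\sum_{i,j}(H^TH)_{ij}\,(C_ix)^T(C_jx)\le\|H\|^2\sum_i\|C_ix\|^2\le\alpha\|H\|^2\|x\|^2.$$
The same bound holds for $N^T$. Theorem A.3 now gives
$$\mathbb E_u\|N\|\le\|H\|\sqrt{2\alpha\ln(2n^2)}.$$
Consequently we can fix $u$ and $v$ such that $\|N\|\le2\alpha\ln(2n^2)$.

*Step 3: a matrix in the kernel.* Let $\mathcal A(Y)=(\langle A'_i,Y\rangle)_i$. Then $\Gamma=\mathcal A\mathcal A^*$ and $N=\mathcal A^*(\Gamma+\mu I)^{-1}\mathcal A(uv^T)$. Therefore
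$$w:=\mathcal A(uv^T-N)=\mu(\Gamma+\mu I)^{-1}\mathcal A(uv^T).$$
Since $\mu s/(s^2+\mu)\le\sqrt\mu$ for all $s\ge0$, we have $\|w\|\le\sqrt\mu\,\|uv^T\|_F\le1$.

The matrix
$$X=P(uv^T-N)Q^T-\sum_iw_iA_i$$
is orthogonal to all the $A_i$. Its spectral distance from the rank-one matrix $Puv^TQ^T$ is at most
$$\epsilon=2\alpha\ln(2n^2)+1=O\big((q/n)\log^2n\big),$$
and that rank-one matrix has norm at least $n/2$. So (3.5) gives $n/2-\epsilon\le f\epsilon$. As $f\ge1$, we obtain $\epsilon\ge n/(4f)$, which is the claimed bound on $q$. ∎

## 4. Conclusions

Fixed multipliers support low-rank approximation of every matrix at linear cost, with a spectral error factor polynomially below $\sqrt n$.

The results are asymptotic and concern exact arithmetic. They rely on fast matrix multiplication and involve large constants. We have neither analyzed rounding errors nor run numerical tests.

Theorem 1.3 shows that our compression is nearly optimal for small ranks. It does not show that the exponent $\beta$ is optimal among all algorithms of linear cost. We leave open whether a constant spectral error factor can be reached deterministically in nearly linear time.

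## Appendix A. Auxiliary results

**Theorem A.1** (cf. [V12, Theorem 5.39]). *There are absolute constants $c_1,c_2>0$ with the following property. Let $z\ge a$ and $u\ge0$. With probability at least $1-2e^{-c_2u^2}$, all the singular values of a $z\times a$ matrix of independent uniform signs lie within $c_1\sqrt a+u$ of $\sqrt z$.*

**Theorem A.2.** *There are a constant $\xi>0$ and a power of two $N_0$ with the following property. For every power of two $N>N_0$, one can construct in $N^{O(1)}$ operations an $\frac N2\times N$ matrix $\Psi_N$ with $O(1)$ nonzero entries per column such that*

*(i) $\|\Psi_Nx\|_1\le\|x\|_1$ for all $x$, and*

*(ii) $\|\Psi_Nx\|_1\ge\frac12\|x\|_1$ whenever $x$ has at most $\xi N$ nonzero entries.*

*Proof.* [CRVW02] constructs bipartite graphs with $N$ left vertices, $N/2$ right vertices and constant left degree $D$, in which every set of $s\le\xi N$ left vertices has at least $3Ds/4$ neighbors. By [BGIKS08], expansion $(1-\epsilon)D$ implies that the adjacency matrix multiplies the $\ell_1$ norm of every vector supported on such a set by at least $(1-2\epsilon)D$. Take $\epsilon=1/4$ and divide the adjacency matrix by $D$. ∎

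**Theorem A.3** ([T15, Theorem 4.1.1]). *Let $X=\sum_i\varepsilon_iX_i$, for fixed $h\times s$ matrices $X_i$ and independent uniform signs $\varepsilon_i$. Then*
$$\mathbb E\|X\|\le\sqrt{2\ln(h+s)\,\max\{\|\mathbb E\,XX^T\|,\ \|\mathbb E\,X^TX\|\}}.$$

The last lemma is the standard power scheme (cf. [HMT11]), implemented by repeated squaring.

**Lemma A.1.** *Given an $h\times s$ matrix $Y$ and $r\ge1$, a deterministic algorithm computes in $O((h+s)s^{\omega-1}+s^2r)$ flops a matrix $W$ with at most $r$ orthonormal columns such that*
$$\|Y(I-WW^T)\|\le2\sigma_{r+1}(Y).$$

*Proof.* If $r\ge s$, take $W=I_s$. Otherwise let $H=Y^TY$, and let $p$ be the least power of two with $p\ge r+\log_2s$. Compute $H$, and then compute $H^p$ by $O(\log s)$ squarings. This takes $O((h+s)s^{\omega-1})$ flops, because $\omega$ strictly exceeds the exponent of matrix multiplication.

Perform $r$ steps of QR factorization with column pivoting on $H^p$, stopping earlier if the residual vanishes. This takes $O(s^2r)$ flops. By [GE96, Theorem 7.2], the orthonormal factor $W$ satisfies
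$$\|(I-WW^T)H^p\|\le2^r\sqrt s\;\sigma_{r+1}(H^p).$$
For a unit vector $x$ orthogonal to the columns of $W$, Jensen's inequality gives
$$\|Yx\|^{2p}=(x^THx)^p\le x^TH^px\le2^r\sqrt s\;\sigma_{r+1}(Y)^{2p}.$$
Since $2^r\sqrt s\le2^p$, taking roots completes the proof. ∎

## References

- [ADVXXZ25] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. More asymmetry yields faster matrix multiplication. SODA 2025.
- [AR94] N. Alon, Y. Roichman. Random Cayley graphs and expanders. *Random Structures Algorithms* 5, 1994.
- [BDMRSW24] R. Bhattacharjee, G. Dexter, C. Musco, A. Ray, S. Sachdeva, D. P. Woodruff. Universal matrix sparsifiers and fast deterministic algorithms for linear algebra. ITCS 2024; arXiv:2305.05826.
- [BGIKS08] R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. Allerton 2008.
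- [CDD09] A. Cohen, W. Dahmen, R. DeVore. Compressed sensing and best $k$-term approximation. *J. Amer. Math. Soc.* 22, 2009.
- [CRVW02] M. Capalbo, O. Reingold, S. Vadhan, A. Wigderson. Randomness conductors and constant-degree lossless expanders. STOC 2002.
- [DV04] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Comput. System Sci.* 68, 2004.
- [FM12] M. Fickus, D. G. Mixon. Numerically erasure-robust frames. arXiv:1202.4525.
- [FS12] M. Forbes, A. Shpilka. On identity testing of tensors, low-rank recovery and compressed sensing. STOC 2012.
- [GE96] M. Gu, S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM J. Sci. Comput.* 17, 1996.
- [GLPW16] M. Ghashami, E. Liberty, J. M. Phillips, D. P. Woodruff. Frequent Directions: simple and deterministic matrix sketching. *SIAM J. Comput.* 45, 2016.
- [HMT11] N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. *SIAM Review* 53, 2011.
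- [IS10] P. Indyk, S. Szarek. Almost-Euclidean subspaces of $\ell_1^N$ via tensor products. RANDOM 2010.
- [LPSZ19] Q. Luan, V. Y. Pan, J. Svadlenka, L. Zhao. Low rank approximation at sublinear cost. arXiv:1906.04327.
- [MM15] C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. NIPS 2015.
- [PZS16] V. Y. Pan, L. Zhao, J. Svadlenka. Fast derandomized low-rank approximation and extensions. arXiv:1607.05801.
- [S96] D. A. Spielman. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inform. Theory* 42, 1996.
- [T15] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
- [TYUC17] J. A. Tropp, A. Yurtsever, M. Udell, V. Cevher. Practical sketching algorithms for low-rank matrix approximation. *SIAM J. Matrix Anal. Appl.* 38, 2017.
- [V12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
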